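# Every Smooth System of Equalities and Inequalities Has a Unipotent Lift That Keeps Its Regular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noninterior continuation methods for a square system of equalities and inequalities are analyzed under the assumption that $f'(x)+\mu I$ is invertible for all $x$ and all $\mu>0$. Combining Alpöge's counterexample to the Jacobian conjecture with a triangular factorization, we lift an arbitrary $C^3$ system to a larger $C^1$ system whose Jacobian has $1$ as its only eigenvalue at every point. The solutions of the lift correspond one to one to the original solutions at which the Jacobian is invertible. The same holds for the regularized equations, and polynomial systems have polynomial lifts. It follows that, in characteristic zero, every étale morphism of affine schemes of finite type is a base change of a polynomial map with unipotent Jacobian. For rational cubic systems with unipotent Jacobian, deciding real solvability is $\exists\mathbb R$-complete, and deciding whether the continuation path stays bounded is PSPACE-complete. Two examples illustrate the results.

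## 1. Introduction

The subject of this paper is the system

$$f_I(x)\le 0,\qquad f_E(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$, and $f_I$ and $f_E$ consist of the first $m$ and the last $n-m$ components of $f$.

Smoothing and noninterior continuation methods for (1) were developed in [1–3]. The method of Zhu and Hao [1] approximately solves $f(x)+\mu x=y$, where $y$ holds the slack variables, while $\mu$ decreases to zero. Its analysis assumes that

$$f'(x)+\mu I\ \text{ is invertible for all } x\in\mathbb R^n \text{ and all } \mu>0, \tag{2}$$

and concludes that accumulation points of the iterates solve (1). Condition (2) holds for differentiable $P_0$-functions, whose regularization is well understood [4, 5]. One would like to know how much larger the class (2) is, and what it implies about solutions and continuation paths.

Earlier work on spectral conditions concentrated on injectivity. Smyth and Xavier [6] showed that excluding a half-line of eigenvalues does not force it. The strongest such condition is that $f$ be *unipotent*, meaning that $f'(x)-I$ is nilpotent for every $x$. Unipotent maps were conjectured to be injective; see [7]. In 2026, Alpöge announced a noninjective polynomial map in three variables with constant nonzero Jacobian determinant; see [8, 9]. Gallagher and Gao generalized it by sweeping tangent lines, obtaining examples with arbitrarily many sheets [8]. Noninjective unipotent polynomial maps are now known in every dimension at least $14$; see [10, Section 6].

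We show that unipotent maps reproduce the regular solutions of *every* system. For each $C^3$ map $f$ we construct a $C^1$ map $F:\mathbb R^N\to\mathbb R^N$, with $N=O(n^4)$, such that

$$\det\bigl(F'(z)+\mu I\bigr)=(1+\mu)^N\quad\text{for all } z \text{ and }\mu. \tag{3}$$

For every $\mu\ne-1$ and $y\in\mathbb R^n$, a fixed polynomial map gives a bijection

$$\{z: F(z)+\mu z=(y,0)\}\longrightarrow\{x: f(x)+\mu x=y,\ \det(f'(x)+\mu I)\neq0\}. \tag{4}$$

Thus (2) can always be arranged, at the price of adding variables and losing the singular solutions. The two systems have the same continuation path, except that the lifted path goes to infinity where the original one becomes singular.

For polynomial data, we deduce that the base changes of unipotent maps are exactly the étale morphisms, among affine schemes of finite type in characteristic zero. We also determine the complexity of solvability and of boundedness of the path for unipotent cubic systems.

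Three ingredients are taken from earlier work: Alpöge's map, its description and deformation in terms of a simple root of a polynomial in one variable [8], and the stabilization devices of [11, 12]. The new ingredient is a way of coupling many copies of that map, through a triangular factorization, to an arbitrary system in many variables, polynomially in the continuation parameter.

Section 2 gives a reformulation with constant Jacobian determinant. Section 3 states the lifting algorithm and proves the main theorem. Convergence of the path and complexity are treated in Section 4, and examples are given in Section 5.

We use the following notation. The vector of ones is $\mathbf 1$, and $z^{[3]}$ is the componentwise cube of $z$. For a map $f$, put

$$H_f(x,t)=(1-t)x+tf(x).$$

If $t=1/(1+\mu)$, then $H_f(x,t)=t(f(x)+\mu x)$. A solution of a square system is *regular* if the Jacobian in the unknowns is invertible there. A $C^1$ map $F$ is unipotent if and only if $\det\partial_zH_F(z,t)=1$ for all $z$ and $t$.

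## 2. Reformulation with Constant Jacobian Determinant

Up to constant factors, the components of Alpöge's map are

$$\begin{aligned}
c&=u-\tfrac32u^2v-\tfrac12u^3w,\\
\bar b&=\tfrac12\bigl(v+3u(1+uv)^2w+3uv^2(4+3uv)\bigr),\\
\bar a&=(1+uv)^3w+v^2(1+uv)(4+3uv).
\end{aligned}$$

For $u\ne0$, put $T=-v-1/u$. Direct expansion gives

$$\bar b=\frac1u-2T-3cT^2,\qquad \bar a=-\frac Tu+T^2+2cT^3. \tag{5}$$

Thus $T$ is a root of $cT^3+T^2+\bar bT+\bar a$ at which the derivative is $1/u$. We first modify this cubic so that it becomes linear when $c=1$. Define

$$\rho=1+cT,\qquad \varphi(\rho)=2\rho^2-\rho^3,\qquad \psi(T,c)=cT^3+T^2+\varphi(1+cT),$$

$$b=\frac1u-\psi_T(T,c),\qquad a=-\psi(T,c)-bT. \tag{6}$$

For a parameter $t$, write $c^t=c(u,tv,tw)$ and

$$\rho^t=\frac{\rho(u,tv,tw)}t,\qquad b^t=\frac{b(u,tv,tw)}t,\qquad a^t=\frac{a(u,tv,tw)}t.$$

**Lemma 1.** *(i) $\psi(T,1)=1+T$.*

*(ii) The functions $c^t,\rho^t,b^t,a^t$ are polynomials in $(u,v,w,t)$, of degrees at most $1,1,4,5$ in $t$.*

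*(iii) The map $(u,v,w)\mapsto(u,b^0,a^0)$ has a polynomial inverse, and $\rho^0=ub^0-u^2a^0$.*

*Proof.* Part (i) follows by expansion. By (5) and (6),

$$\rho=\tfrac12(uv+u^2w+3u^2v^2+u^3vw),\qquad b=\bar b-c\varphi'(\rho),\qquad a=\bar a-\varphi(\rho)+(\rho-1)\varphi'(\rho).$$

These polynomials vanish at $v=w=0$ and have degrees at most $2,5,6$ in $(v,w)$. This proves (ii). Their parts linear in $(v,w)$ are

$$\rho^0=\tfrac12(uv+u^2w),\qquad b^0=\tfrac12(v+3uw)-4u\rho^0,\qquad a^0=w-4\rho^0.$$

The linear map $(v,w)\mapsto(b^0,a^0)$ has determinant $1/2$, and (iii) follows. □

Now let $g(r,p)$ be a $C^2$ map from $\mathbb R^k\times\mathbb R^l$ to $\mathbb R^k$, and let $g'$ be its Jacobian in $r$. As variables we take $p$, four vectors $u,v,w,r\in\mathbb R^k$, a strictly lower triangular $k\times k$ matrix $L$, and a strictly upper triangular one $U$.

Apply the polynomials of Lemma 1 componentwise, and put

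$$C=\operatorname{diag}(c^t),\qquad D=\operatorname{diag}(u),\qquad S=L+U+tLCDU-g'(r,p).$$

Define $\Phi_t(u,v,w,r,L,U,p)=(\gamma,e,B,\alpha,p)$ by

$$\begin{aligned}
\gamma&=c^t-\mathbf 1, & e&=r-\rho^t,\\
B_{ii}&=b_i^t+c_i^tS_{ii}, & B_{ij}&=S_{ij}\quad(i\ne j),\\
\alpha&=a^t+S(\mathbf 1-t\rho^t)-t\,g(r,p).
\end{aligned} \tag{7}$$

This is a $C^1$ map of $\mathbb R^{k^2+3k+l}$ to itself. It is a polynomial of degree at most $5$ in $t$.

**Theorem 2.** *(i) The Jacobian determinant of $\Phi_t$ is a nonzero constant independent of $t$.*

*(ii) The map $\Phi_0$ is a $C^1$ diffeomorphism. The $r$-component of its inverse is a polynomial independent of $g$. The other components are polynomials in $(\gamma,e,B,\alpha,p)$ and $g'(r,p)$.*

*(iii) Let $t\ne0$ and fix $p$. Projection to $r$ maps the solutions of $(\gamma,e,B,\alpha)=0$ bijectively onto the set of $r$ such that*

$$r+tg(r,p)=0\quad\text{and all leading principal minors of } I+tg'(r,p)\text{ are nonzero}.$$

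*The inverse is continuous in $(r,p,t)$.*

*Proof.* Suppose that $t\neq0$ and that all $u_i$ and $c_i^t$ are nonzero. Write $c_i=c_i^t$ and $T_i=-tv_i-1/u_i$, so that $t\rho^t=\mathbf 1+CT$. Regard

$$\Psi=\bigl(\psi(T_i,c_i)\bigr)_{i=1}^k+t^2g\Bigl(e+\frac{\mathbf 1+CT}t,\ p\Bigr)$$

as a function of $(T,c,e,p)$. Its Jacobian in $T$ is $\Psi_T=\operatorname{diag}(\psi_T(T_i,c_i))+tg'C$. Put

$$M=(D^{-1}+tLC)\,D\,(D^{-1}+tUC),\qquad \tilde B=M-\Psi_T,\qquad \tilde\alpha=-\Psi-\tilde BT. \tag{8}$$

By (6), $\tilde B=t\operatorname{diag}(b^t)+tSC$ and $\tilde\alpha=ta^t-t^2g-tSCT$. Hence

$$\tilde B_{ii}=tB_{ii},\qquad \tilde B_{ij}=tc_jB_{ij}\quad(i\ne j),\qquad \tilde\alpha=t\alpha. \tag{9}$$

(i) Let $\Pi=\prod_{i\ne j}tc_j$. Up to a translation and a fixed ordering of coordinates, $\Phi_t$ is the composition of four maps.

The first sends $(u,v,w,r,L,U,p)$ to $((1/u_i)_i,T,c,e,tLC,tUC,p)$. It is triangular, with determinant

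$$\Pi\prod_i(-u_i^{-2})(-t)(-tu_i^3/2)=\Pi\prod_i(-t^2u_i/2).$$

The second replaces $(D^{-1},tLC,tUC)$ by

$$\tilde B=D^{-1}+tLC+tUC+(tLC)D(tUC)-\Psi_T.$$

Entry $(i,j)$ of the product involves only entries $(i',j')$ of the three matrices with $\min(i',j')<\min(i,j)$, and $\Psi_T$ involves none of them. So the determinant is $1$.

The third replaces $T$ by $\tilde\alpha$, with $\tilde B,c,e,p$ fixed. Its determinant is

$$\det(-\Psi_T-\tilde B)=\det(-M)=\prod_i(-1/u_i).$$

The fourth divides by the factors in (9). Its determinant is $t^{-2k}\Pi^{-1}$.

The product of the four determinants is $2^{-k}$. Our restrictions define a dense set of points and values of $t$, so (i) follows by continuity.

(ii) At $t=0$ we have $u=\gamma+\mathbf 1$, $S=L+U-g'$, and

$$B_{ii}=b_i^0+u_iS_{ii},\qquad \alpha_i-\sum_{j\ne i}B_{ij}=a_i^0+S_{ii}. \tag{10}$$

Given these relations, Lemma 1(iii) shows that $e=r-\rho^0$ is equivalent to

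$$r_i=e_i+u_iB_{ii}-u_i^2\Bigl(\alpha_i-\sum_{j\ne i}B_{ij}\Bigr). \tag{11}$$

Thus any prescribed value of $\Phi_0$ determines $u$ and $r$. The off-diagonal entries of $B+g'(r,p)$ then give $L$ and $U$. Since $S_{ii}=-g'_{ii}(r,p)$, equations (10) give $b^0,a^0$, and Lemma 1(iii) gives $v,w$. These formulas define the inverse.

(iii) The equation $\gamma=0$ says that $C=I$. It forces $u_i\ne0$, because $u$ divides $c$. Conversely, any $T_i$ and any $u_i\ne0$ determine unique $v_i,w_i$ with $c_i=1$.

The equation $e=0$ now reads $T=tr-\mathbf 1$. By Lemma 1(i),

$$\Psi=t\bigl(r+tg(r,p)\bigr),\qquad \Psi_T=I+tg'(r,p).$$

By (8) and (9), the remaining equations $B=0$ and $\alpha=0$ are equivalent to

$$r+tg(r,p)=0,\qquad I+tg'(r,p)=(I+tLD)\,D^{-1}\,(I+tDU).$$

Such a triangular factorization exists exactly when all leading principal minors are nonzero. It is then unique and depends continuously on the matrix. □

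The next lemma replaces the condition on leading minors by regularity. Let $f$ be $C^3$ and let $y\in\mathbb R^n$. For $r=(\xi,W,\omega)\in\mathbb R^n\times\mathbb R^{n\times n}\times\mathbb R^n$, put

$$x=\xi+y,\qquad G=f'(x)-I,\qquad Z=I+t(W-G),\qquad R=W+t(W-G)G.$$

Then $Z(I+tG)=I+tR$. Define

$$h(r,y,t)=\Bigl(Z\bigl(H_f(x,t)-y\bigr),\ \ RZ,\ \ \bigl((1+\omega_j)(1+\tfrac tj\operatorname{tr}R)-1\bigr)_{j=1}^n\Bigr). \tag{12}$$

**Lemma 3.** *We have $h(r,y,t)=r+tg(r,y,t)$, where $g$ is a polynomial in $r,y,t,f(x),f'(x)$. For $t\ne0$, the map $r\mapsto x$ is a bijection from the zeros of $h(\cdot,y,t)$ onto the regular solutions of $H_f(x,t)=y$, with inverse continuous in $(x,y,t)$. At these zeros, all leading principal minors of $\partial_rh$ equal $1$.*

*Proof.* The first assertion holds because $h(r,y,0)=r$.

Let $t\neq0$ and $h=0$. Multiplying $RZ=0$ on the right by $I+tG$ gives $R(I+tR)=0$. Thus $-tR$ is idempotent, and its trace is its rank. The last block of (12) excludes the ranks $1,\dots,n$. Therefore

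$$R=0,\qquad \omega=0,\qquad Z=(I+tG)^{-1},\qquad H_f(x,t)=y.$$

Conversely, a regular solution $x$ gives exactly one zero, with $W=G+((I+tG)^{-1}-I)/t$.

At a zero, $\partial_rh$ is block lower triangular. Its diagonal blocks are $Z(I+tG)$, the map $\dot W\mapsto\dot W(I+tG)Z$, and $I$. All three are identities. □

## 3. Algorithm

We now convert the family $\Phi_t$ into a single unipotent map.

**Algorithm 4** (the unipotent lift). Let a $C^3$ map $f:\mathbb R^n\to\mathbb R^n$ be given.

*Step 0.* Set $k=n^2+2n$. Take $g(r,y,\tau)$ from Lemma 3, with its last argument renamed $\tau$, and set $p=(y,\tau)$.

*Step 1.* Form $\Phi_t$ by (7), and replace its last component $\tau$ by $\tau-t$.

*Step 2.* Expand

$$\Phi_t\circ\Phi_0^{-1}=\mathrm{id}+\sum_{j=1}^5t^j\Theta_j.$$

*Step 3.* Let $z=(z^0,\dots,z^4)$, with each block in $\mathbb R^{k^2+3k+n+1}$, and put $z^5=0$. Define $F=(F^0,\dots,F^4)$ by

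$$F^j(z)=z^j+\Theta_{j+1}(z^0)-z^{j+1}. \tag{13}$$

Order the coordinates so that the $y$-part of the block with index $0$ comes first. Let $\pi(z)$ be the value of $x=\xi+y$ at $\Phi_0^{-1}(z^0)$.

Here $N=5(k^2+3k+n+1)$. By (11), $\pi$ is a polynomial map independent of $f$, and $\pi(0)=0$.

**Theorem 5.** *For every $C^3$ map $f$, Algorithm 4 produces a $C^1$ map $F$ with the following properties.*

*(i) $F$ is unipotent, so (3) holds.*

*(ii) For $t\ne0$ and $y\in\mathbb R^n$, the map $\pi$ is a bijection from the solutions of $H_F(z,t)=(y,0)$ onto the regular solutions of $H_f(x,t)=y$. Its inverse is continuous in $(x,y,t)$. In particular, (4) is a bijection.*

*(iii) The map $\pi$ is a bijection from the solutions of*

$$F_i(z)\le0\quad(i\le m),\qquad F_i(z)=0\quad(i>m)$$

*onto the solutions of (1) at which $f'(x)$ is invertible.*

*(iv) $F(z)$ is a polynomial in $z$ and the values of $f,f',f''$ at $\pi(z)$. This polynomial has rational coefficients, depends only on $n$, has degree bounded by an absolute constant, and is computable in time polynomial in $n$.*

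*Proof.* The blocks of $H_F(z,t)$ are $\eta^j=z^j+t\Theta_{j+1}(z^0)-tz^{j+1}$. They satisfy the telescoping identity

$$\sum_{j=0}^4t^j\eta^j=\Phi_t\bigl(\Phi_0^{-1}(z^0)\bigr).$$

Both of the maps

$$z\mapsto(z^0,\eta^1,\dots,\eta^4),\qquad \eta\mapsto\Bigl(\sum_jt^j\eta^j,\eta^1,\dots,\eta^4\Bigr)$$

are triangular diffeomorphisms with determinant $1$. In these coordinates, $H_F(\cdot,t)$ becomes $(\Phi_t\circ\Phi_0^{-1})\times\mathrm{id}$. By Theorem 2(i), its determinant is $1$ for every $t$. This proves (i).

The same coordinates identify the solutions of $H_F(z,t)=(y,0)$ with those of $(\gamma,e,B,\alpha)=0$, $p=(y,t)$. Theorem 2(iii) and Lemma 3 now give (ii).

Part (iii) is (ii) with $t=1$, applied to all $y$ with $y_I\le0$ and $y_E=0$. Part (iv) follows from (7) and (10)–(13), which involve a bounded number of operations of bounded degree on vectors and matrices. □

*Remark 6.* Several features of the theorem cannot be improved.

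- Every solution of a unipotent system is regular and persists under small changes of $y$. So (ii) cannot include singular solutions in general.
- A unipotent map with bounded Jacobian has a bounded inverse Jacobian, and is bijective by Hadamard's theorem. So $F$ cannot in general be Lipschitz.
- A quadratic map satisfies $F(z)-F(\bar z)=F'(\frac{z+\bar z}2)(z-\bar z)$, and is injective if it is unipotent. So the degree three in Lemma 9 below is the least possible.

The construction is algebraic, and it yields the following characterization.

**Theorem 7.** *Let $K$ be a field of characteristic zero, and let $X\to Y$ be a morphism of affine schemes of finite type over $K$. It is étale if and only if it is the base change of a unipotent polynomial map $F:\mathbb A^N\to\mathbb A^N$ along a closed embedding $Y\to\mathbb A^N$, for some $N$. If $Y$ is an affine space, the embedding can be taken to be a coordinate subspace.*

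*Proof.* A unipotent map is étale, and so are its base changes.

Conversely, an étale algebra has a presentation

$$\mathcal O(X)=\mathcal O(Y)[x_1,\dots,x_n]/(f_1,\dots,f_n)$$

in which $\det\partial_xf$ is invertible [13, Tag 00U9]. Embed $Y$ in an affine space with coordinates $\lambda$, and lift the coefficients of $f$ to polynomials in $\lambda$. Run Algorithm 4 with $\lambda$ added to the parameters $p$. The determinant identity is a polynomial identity over $\mathbb Q$ in the variables and the coefficients of $f$. Hence $F$ is unipotent over $K$.

The bijections of Theorem 2(iii), Lemma 3 and Theorem 5(ii), at $t=1$, hold for points in any commutative $K$-algebra, with "nonzero" read as "invertible." Only the rank argument needs comment. Suppose that $E$ is idempotent and that $j-\operatorname{tr}E$ is invertible for $j=1,\dots,n$. Then $E$ vanishes modulo every maximal ideal. So $I-E$ is invertible, and $E(I-E)=0$ gives $E=0$.

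Embed $Y$ in the $\lambda$-coordinates of the block with index $0$, setting all other coordinates to zero. Then $\pi$ identifies $F^{-1}(Y)$ with $X$ over $Y$, naturally on points in every $K$-algebra. This is an isomorphism of schemes. □

## 4. Convergence of the Continuation Path and Complexity

The point $x=0$ is a regular zero of $H_f(\cdot,0)$. The implicit function theorem continues it to a unique maximal branch $x(t)$ of regular zeros, defined for $0\le t<t^*(f)$. We call this branch the *path* of $f$. It is defined at $\mu=0$ exactly when $t^*(f)>1$.

**Theorem 8.** *(i) If $F$ is the lift of a $C^3$ map $f$, then $t^*(F)=t^*(f)$, and the paths satisfy $\pi(z(t))=x(t)$.*

*(ii) If $F$ is any unipotent map and $t^*(F)<\infty$, then $\|z(t)\|\to\infty$ as $t\uparrow t^*(F)$.*

*Proof.* By Theorem 5(ii), $\pi(z(t))$ is a continuous branch of regular zeros starting at $0$. It is therefore an initial part of $x(t)$. Conversely, $x(t)$ lifts continuously on $(0,t^*(f))$, and this lift extends $z(t)$. This proves (i).

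An accumulation point of $z(t)$ as $t\uparrow t^*(F)$ would be a regular zero of $H_F(\cdot,t^*(F))$. The implicit function theorem would then extend the path, which proves (ii). □

The argument for (i) applies to any homeomorphism between sets of regular zeros that preserves $t>0$ and, in one direction, extends continuously to the starting points. We use it in this form below.

The next lemma adapts the reductions of Bass, Connell and Wright [11] and Drużkowski [12] so that they preserve the path.

**Lemma 9.** *Fix $d$. From a rational polynomial map $f$ of degree at most $d$, one can compute in polynomial time a rational matrix $A$ and vector $q$ such that*

$$\hat F(\zeta)=\zeta+(A\zeta+q)^{[3]} \tag{14}$$

*is unipotent, its zeros correspond bijectively to the regular zeros of $f$, and $t^*(\hat F)=t^*(f)$.*

*Proof.* Let $F$ be the lift of $f$, and put $G(z,\tau)=(H_F(z,\tau),\tau)$. This map has bounded degree and Jacobian determinant $1$, and $G(0)=0$.

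Suppose that a component $G_i$ contains a term $P_1P_2$ of degree at least four, with $\deg P_1=2$. Add variables $s_1,s_2$ and components $s_1+P_1$, $s_2+P_2$, and subtract $(s_1+P_1)(s_2+P_2)$ from $G_i$. This replaces the term by a bounded number of terms of lower degree. It preserves the determinant and $G(0)=0$. It also preserves the fibers when the new components are set to zero. After polynomially many steps, $G$ is cubic.

Put $J=G'(0)$ and write $J^{-1}G=\mathrm{id}+G_2+G_3$, with $G_j$ homogeneous of degree $j$. Let $e_\tau$ be the unit vector of the component $\tau$, and put $\nu=J^{-1}e_\tau$. The map

$$X\mapsto X+tG_2(X+\nu)+t^2G_3(X+\nu)=t^{-1}J^{-1}G\bigl(t(X+\nu)\bigr)-\nu \tag{15}$$

has determinant $1$. For $t\ne0$, its zeros are given by $G(t(X+\nu))=te_\tau$, and so they correspond to the zeros of $H_F(\cdot,t)$.

For $\xi=(X,X')$, define $Q(\xi)=(G_2(X+\nu)-X',\ G_3(X+\nu))$. As in Theorem 5, the map $\mathrm{id}+tQ$ has determinant $1$, and its zeros correspond to those of (15).

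Every monomial of degree at most three is a product of three affine functions, and

$$24\ell_1\ell_2\ell_3=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(\ell_1+\sigma\ell_2+\sigma'\ell_3)^3.$$

Hence $Q(\xi)=A_1(A_2\xi+q)^{[3]}$ with rational $A_1,A_2,q$. Take $A=A_2A_1$.

The formulas $\xi=A_1\zeta$ and $\zeta=-t(A_2\xi+q)^{[3]}$ are inverse bijections between the zeros of $H_{\hat F}(\cdot,t)$ and those of $\mathrm{id}+tQ$. With $\Delta=3\operatorname{diag}(A\zeta+q)^2$, we have

$$\det(I+t\Delta A_2A_1)=\det(I+tA_1\Delta A_2)=\det\bigl(I+tQ'(A_1\zeta)\bigr)=1.$$

Thus $\hat F$ is unipotent.

All these correspondences are continuous in both directions for $t\ne0$. The resulting $z$ is a polynomial in $(\zeta,t)$ that vanishes at $t=0$. Theorems 5 and 8 complete the proof. □

In the next two theorems, the input is a rational pair $(A,q)$ for which (14) is promised to be unipotent. In particular, (2) holds. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of general polynomial equalities and inequalities.

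**Theorem 10.** *Deciding whether a unipotent map (14) has a real zero is $\exists\mathbb R$-complete.*

*Proof.* Membership is clear. By Lemma 9, it suffices to prove that the existence of a regular real zero of a square system of degree at most six is $\exists\mathbb R$-hard.

It is $\exists\mathbb R$-hard to decide whether rational quadratic polynomials $q_j$ have a common zero in the closed unit ball [14]. Adding a variable, we may use the unit sphere of $\mathbb R^n$ instead. Put

$$P(x)=\sum_jq_j(x)^2+(\|x\|_2^2-1)^2.$$

This polynomial is coercive, and the question is whether $\min P=0$. For $\varepsilon>0$, consider the system

$$\partial_iP(x)+\varepsilon(x_i^5-1)=0\quad(1\le i\le n),\qquad v^2+P(x)-3n\varepsilon=0. \tag{16}$$

For all but finitely many $\varepsilon$, the first $n$ equations have only regular solutions. To see this, put $\lambda=1/\varepsilon$. Since $\deg\partial_iP\le3$, the quotient of $\mathbb C[\lambda,x]$ by the polynomials $x_i^5-1+\lambda\partial_iP$ is free of rank $5^n$ over $\mathbb C[\lambda]$. Its discriminant is a polynomial in $\lambda$ that does not vanish at $0$.

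If $\min P>0$, then (16) has no real solution for small $\varepsilon$. Suppose instead that $\min P=0$, and let $x$ minimize $P+\varepsilon\sum_i(x_i^6/6-x_i)$. The function $s^6/6-s$ is at least $-5/6$ everywhere and at most $7/6$ on $[-1,1]$. Comparison with a zero of $P$ gives $P(x)\le2n\varepsilon$. So (16) has a solution with $v\ne0$.

Consequently, for all sufficiently small $\varepsilon>0$, system (16) has a regular real solution if and only if $\min P=0$.

The set of $\varepsilon$ for which such a solution exists is defined by an existential formula of polynomial size and bounded degree, with the entries of the inverse Jacobian as extra variables. By singly exponential quantifier elimination [15, Chapter 14], its boundary points are roots of nonzero integer polynomials whose coefficients have at most $2^{\mathrm{poly}}$ bits. Hence the equivalence holds at $\varepsilon=2^{-2^\kappa}$, where $\kappa$ is a suitable polynomial in the input length.

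Add the equations $\varepsilon_0=1/2$ and $\varepsilon_{j+1}=\varepsilon_j^2$ for $j<\kappa$, and use $\varepsilon_\kappa$ in (16). These equations are triangular and do not affect regularity. □

The convergence theorem of [1] takes the existence of an accumulation point as a hypothesis. We now consider the corresponding property of the exact path. Goldberg, Papadimitriou and Savani [16] proved PSPACE-completeness for following general fixed point homotopies. Here the path has no turning points, and the Jacobian is unipotent on the whole space.

**Theorem 11.** *Deciding whether the path of a unipotent map (14) stays bounded up to $t=1$, equivalently whether $t^*>1$, is PSPACE-complete.*

*Proof.* By Theorem 8(ii), $t^*>1$ exactly when $(0,0)$ and $(0,1)$ lie in one connected component of

$$\{(\zeta,t):H_{\hat F}(\zeta,t)=0,\ 0\le t\le1\}\cup\{(\zeta,t):t=1\}.$$

Connectivity of two points in a semialgebraic set is decidable in PSPACE [17].

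For hardness, take a circuit of $s$ NOT, controlled NOT and Toffoli gates, and an integer $\kappa$ in unary. Run the circuit $2^\kappa$ times from the zero state, and ask whether the first wire ever changes. This problem is PSPACE-hard. Indeed, polynomial space computations can be made reversible [18], and a reversible step is implemented by such a circuit with auxiliary wires that return to zero.

Represent the bits $0,1$ by complex variables $\chi_j=1,-1$. For gate $l$, let $\Gamma_l(\chi)$ be the product of $(1-\chi_j)/2$ over its control wires. Let $\beta_l(\theta)$ be the $2\pi$-periodic function that equals $e^{\mathrm is\theta}$ on $[2\pi(l-1)/s,\,2\pi l/s]$ and equals $1$ on the rest of the period. Consider the equations

$$\chi_j^2=1+\sum_{l\text{ with target }j}\bigl(\beta_l(\theta)-1\bigr)\Gamma_l(\chi). \tag{17}$$

They have a continuous solution with $\chi(0)=\mathbf 1$. During the interval of a gate, its target traverses a half circle if all its controls are $-1$, and nothing else moves. Each period therefore executes the circuit once.

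Along this solution, the Jacobian has diagonal entries of modulus $2$. It has at most two other nonzero entries, which lie in one row and have modulus at most $1$. So its inverse has maximum row sum at most $1$. On the unit polydisc about $\chi(\theta)$, the second derivative is bounded by an absolute constant.

Fix a small absolute constant $\delta>0$. Replace each $\beta_l$ by a trigonometric polynomial with coefficients in $\mathbb Q(\mathrm i)$ that is uniformly within $\delta/s$ of it and equals $1$ at $\theta=0$. Since $\beta_l$ is $s$-Lipschitz, rounded Fejér means with an adjusted constant term provide these in polynomial time.

On the polydisc, this changes (17) and its Jacobian by $O(\delta)$. By the contraction principle, the new system has a unique solution $\tilde\chi(\theta)$ in a smaller polydisc of fixed radius less than $1$. This solution is regular and continuous, and it starts at $\mathbf 1$.

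Add the real equation $v\operatorname{Re}\chi_1=1$. If the first wire never changes, then $\operatorname{Re}\tilde\chi_1$ stays positive. If it changes, then $\operatorname{Re}\tilde\chi_1$ vanishes somewhere. Thus the regular branch continues to $\theta=2\pi\cdot2^\kappa$ exactly when the first wire never changes.

Now substitute

$$e^{\mathrm i\theta}=\sigma^{2^{\kappa+2}},\qquad (1-\mathrm i\tau)\sigma=1+\mathrm i\tau.$$

As $\tau$ runs through $[0,1]$, the angle $\theta$ runs through $[0,2\pi\cdot2^\kappa]$. Introduce variables for $\sigma$, its repeated squares and the required powers of $e^{\mathrm i\theta}$, and separate real and imaginary parts. We obtain a square rational system $P(x,\tau)=0$ of degree at most three. After a rational translation, its regular branch starts at $x=0$, $\tau=0$.

Put $J=P_x(0,0)$ and $\nu=-J^{-1}P_\tau(0,0)$. There is a polynomial $g$ with

$$\tau^{-1}J^{-1}P\bigl(\tau(\xi+\nu),\tau\bigr)=\xi+\tau g(\xi,\tau).$$

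Define $f(\xi,\tau)=(\xi+g(\xi,\tau),\ \tau-1)$. Then $H_f=(\xi+tg(\xi,\tau),\ \tau-t)$. The substitution $x=t(\xi+\nu)$ therefore identifies the path of $f$ with the branch above. So $t^*(f)>1$ exactly when the first wire never changes.

Lemma 9 completes the reduction, since PSPACE is closed under complement. □

## 5. Examples

*Example 1.* The first test problem of [1] is $f(x)\le0$, where

$$\begin{aligned}
f_1(x)&=(x_1-0.5)^2+(x_2-1)^2-0.25,\\
f_2(x)&=-(x_1-0.5)^2-(x_1-1.1)^2+x_2^2-0.26,\\
f_3(x)&=x_2+x_3^2-1.
\end{aligned}$$

Since $2x_3$ is an eigenvalue of $f'(x)$, condition (2) fails. The point $(0.5,0.6,0.5)$ is feasible, and $\det f'=0.96$ there. By Theorem 5, the lift is a feasible polynomial system that satisfies (2), and $\pi$ maps each of its solutions to a solution of the test problem.

*Example 2.* Let $n=1$, $m=0$ and

$$f(x)=3(x-1)^2(x-2)-4x=(x-3)(3x^2-3x+2).$$

The only real zero is $x=3$, and it is regular. The path of $f$ is given by

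$$\mu=4+\frac{3(x-1)^2(2-x)}x,\qquad 0<x<1,$$

and it ends at the singular point $x=1$, $\mu=4$. The lift is therefore a unipotent polynomial system with exactly one real solution, whose path tends to infinity as $\mu\downarrow4$.
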